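# Uniform interpolation without an algorithm in multi-agent modal logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform interpolation property (UIP) asserts that certain formulas exist. For $\mathbf{K_n}$, $\mathbf{KD_n}$ and $\mathbf{KT_n}$, Su computes these formulas by recursion on a terminating proof search. We ask whether UIP always comes with an algorithm when the logic is decidable and finitely axiomatizable, and show that it does not. For a suitable $n$, finitely many inclusion axioms extend $\mathbf{K_n}$ to a PSPACE-complete logic which has a terminating cut-free sequent calculus and UIP, but whose uniform interpolants cannot be computed and have no computable size bound. There are also decidable, finitely axiomatizable examples above $\mathbf{KD_n}$ and $\mathbf{KT_n}$. In each case, as $n$ varies, the problem of finding uniform interpolants in such logics takes exactly the recursively enumerable Turing degrees. On the families of decidable logics that we construct, UIP is $\Pi^0_3$-complete.

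## 1. Introduction

Craig interpolation for a logic $\mathbf L$ means that every theorem $A\to B$ factors through a formula in the common variables of $A$ and $B$. The *uniform interpolation property* (UIP) asks for a factor that does not depend on $B$. Write $\mathsf V(A)$ for the set of variables of $A$. A *post-interpolant* of $(A,p)$ is a formula $E$ such that:

1. $\mathsf V(E)\subseteq\mathsf V(A)\setminus\{p\}$ and $\mathbf L\vdash A\to E$;
2. if $p\notin\mathsf V(B)$ and $\mathbf L\vdash A\to B$, then $\mathbf L\vdash E\to B$.

A classical modal logic has UIP if every pair $(A,p)$ has a post-interpolant. Pre-interpolants are then obtained by negation, and several variables are eliminated one at a time.

Pitts [15] proved UIP for intuitionistic logic by recursion on a terminating sequent calculus. For $\mathbf K$, UIP is due to Ghilardi [7] and Visser [19], and Bílková [2] adapted Pitts' method to $\mathbf K$ and $\mathbf{KT}$. Iemhoff [9] derived UIP from terminating calculi whose rules have a suitable shape. Multi-agent logics were treated by Wolter [21] and Fang et al. [5], and distributed knowledge in [18, 20].

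Su [17] gave syntactic algorithms for $\mathbf{K_n}$, $\mathbf{KD_n}$ and $\mathbf{KT_n}$. One motivation given there is that terminating proof search constructs interpolants, which bisimulation arguments do less readily. For these three logics a semantic proof also gives an algorithm, by way of a bound on modal depth (Proposition 2.2). This suggests asking whether existence and construction can ever be separated.

> *If a multi-agent modal logic is decidable, finitely axiomatizable and has UIP, can its uniform interpolants be computed? Does a terminating cut-free calculus suffice?*

Decidability is the natural hypothesis, because above $\mathbf{KD_n}$ the elimination of all variables decides the logic. For Craig interpolants the answer is positive, since one can search for an interpolant together with two proofs. Condition 2, however, quantifies over all formulas $B$.

We answer both questions negatively. The *interpolation degree* of a decidable logic with UIP is the least Turing degree that computes its post-interpolants. It exists and is recursively enumerable (r.e.) by Proposition 2.2. There is no other restriction on it.

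**Theorem 1.1.** *Let $\mathbf L\in\{\mathbf K,\mathbf{KD},\mathbf{KT}\}$ and let $W$ be an r.e. set. For some $n$, there is a finitely axiomatizable normal extension of $\mathbf{L_n}$ which is decidable, has the finite model property and UIP, and whose interpolation degree is the degree of $W$. If $W$ is undecidable, no algorithm computes its post-interpolants, and no computable function bounds their least modal depth.*

*For $\mathbf L=\mathbf K$, the extension can be chosen to be PSPACE-complete, to be axiomatized by formulas $\Box_yp\to\Box_{x_1}\cdots\Box_{x_j}p$, and to have a cut-free sequent calculus in which every backward proof search terminates.*

As far as we know, no decidable, finitely axiomatizable modal logic with UIP and non-computable uniform interpolants was known. The closest results concern size and existence. Ten Cate, Kuijer and Wolter [4] prove exponential lower bounds for a wide class of logics. They also note that UIP is undecidable for finitely axiomatized logics. We obtain $\Pi^0_3$-completeness on a family of logics that are all decidable. Jung, Kołodziejski and Wolter [10] show that the existence of a uniform interpolant for a given formula is undecidable in hybrid logic, where UIP fails. In the logics of Theorem 1.1 the interpolant always exists.

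Our extensions of $\mathbf{K_n}$ are context-free grammar logics [6]. Such logics can be undecidable [1], but their Craig and Lyndon interpolants can be computed from proofs (Lyon [13]; see also [14]). We use the textbook pair of grammars associated with Post's correspondence problem [8]. Two agents impose requirements along paths, and the requirements meet at solutions of the correspondence problem. Proof search visits only the paths demanded by the given sequent. A uniform interpolant must account for every path that some consequence could demand.

The remaining sections are arranged as follows.

- Section 2 fixes the syntax and defines the logics.
- Section 3 treats extensions of $\mathbf{K_n}$. It gives the calculus, characterizes UIP and determines the degrees.
- Section 4 transfers the results to extensions of $\mathbf{KD_n}$ and $\mathbf{KT_n}$.

## 2. Syntax

Given a finite set $\mathsf{Agt}$ of agents, formulas are generated by
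$$A::=p\mid\bot\mid A\wedge A\mid A\vee A\mid A\to A\mid\neg A\mid\Box_xA\qquad(x\in\mathsf{Agt}).$$
We put $\top=\neg\bot$ and $\Diamond_xA=\neg\Box_x\neg A$. The modal depth of $A$ is $\mathsf{md}(A)$, and $A$ is *$p$-free* if $p\notin\mathsf V(A)$. All logics are normal and closed under substitution.

For a word $v=x_1\cdots x_j$ we write $\Box_vA$ for $\Box_{x_1}\cdots\Box_{x_j}A$, and similarly $\Box_v\Gamma$ for a multiset $\Gamma$. In a Kripke frame, $R_v$ is $R_{x_1}$ followed by $R_{x_2}$, and so on. The reversal of $v$ is $\bar v$, and the empty word is $\varepsilon$.

**Definition 2.1.** An *interpolation function* for $\mathbf L$ assigns a post-interpolant to every pair $(A,p)$. The set $\mathrm{UI}(\mathbf L)$ consists of the triples $(A,p,E)$ such that $E$ is a post-interpolant of $(A,p)$.

**Proposition 2.2.** *Let $\mathbf L$ be decidable and have UIP.*

1. *$\mathrm{UI}(\mathbf L)$ is co-r.e., computes an interpolation function, and is computable from every interpolation function. Thus the interpolation degree exists and is r.e.*
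2. *If a computable function of $(A,p)$ bounds the least modal depth of a post-interpolant, then $\mathbf L$ has a computable interpolation function.*

*Proof.* (1) The definition of a post-interpolant has one universal quantifier over a decidable condition. With $\mathrm{UI}(\mathbf L)$ as an oracle, we find a post-interpolant by search. Given an interpolation function $f$, we decide whether $(A,p,E)\in\mathrm{UI}(\mathbf L)$ by testing the variable condition and $\mathbf L\vdash E\leftrightarrow f(A,p)$.

(2) Up to equivalence in $\mathbf{K_n}$, the formulas over $\mathsf V(A)\setminus\{p\}$ within the depth bound form a computable finite list. Take the conjunction of those that follow from $A$ in $\mathbf L$. ∎

**Definition 2.3.** A *Post system* $P=(I,O,g,h,\alpha)$ consists of disjoint finite alphabets $I$ and $O$, homomorphisms $g,h:I^*\to O^*$, and a word $\alpha\in O^*$.

For $k\in\mathbb N$, let $S_k$ be the set of $w\in I^*$ such that one of $g(w)$ and $\alpha h(w)$ is a prefix of the other, and their lengths differ by at most $k$. We call $P$ *finitary* if every $S_k$ is finite. In that case $S_P$ is the function which sends $k$ to the complete list of $S_k$.

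Membership in $S_k$ is always decidable, but $S_P$ need not be computable.

**Definition 2.4.** The agents of $P$ are $\mathsf{Agt}=I\cup O\cup\{a,b,c\}$, where $a,b,c$ are new. Its *productions* are
$$a\rightsquigarrow i\,a\,g(i),\qquad b\rightsquigarrow i\,b\,h(i)\qquad(i\in I),\qquad a\rightsquigarrow c,\qquad b\rightsquigarrow c\,\alpha .$$
The logic $\mathbf K_P$ extends $\mathbf{K_n}$, where $n=|\mathsf{Agt}|$, by the axiom $\Box_yp\to\Box_vp$ for each production $y\rightsquigarrow v$. A *$P$-model* is a Kripke model with $R_v\subseteq R_y$ for each production $y\rightsquigarrow v$.

The logic $\mathbf K_P$ is sound for $P$-models. By induction on $w\in I^*$, it proves $\Box_aB\to\Box_{\bar w\,a\,g(w)}B$ and $\Box_bB\to\Box_{\bar w\,b\,h(w)}B$. Hence it proves
$$\Box_aB\to\Box_{\bar wc}\Box_{g(w)}B,\qquad \Box_bB\to\Box_{\bar wc}\Box_{\alpha h(w)}B.\tag{2.1}$$

## 3. UIP in extensions of $\mathbf{K_n}$

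### 3.1. Proof-theoretic properties of the sequent calculus

A sequent $\Gamma\Rightarrow\Delta$ is a pair of finite multisets of formulas. It is *critical* if it contains only variables, $\bot$ and boxed formulas. We change the calculus $\mathsf G(\mathbf{K_n})$ of [17] only in the operation that removes boxes from the antecedent.

**Definition 3.1.** The *$x$-residual* of $\Box_xB$ is $B$. If $y\rightsquigarrow xv$ is a production, the $x$-residual of $\Box_yB$ is $\Box_vB$. There are no other residuals, so a formula has at most one $x$-residual. The multiset of $x$-residuals of members of $\Gamma$ is $\Gamma^x$.

The calculus $\mathsf G(\mathbf K_P)$ has the initial sequents $\Gamma,p\Rightarrow p,\Delta$ and $\bot,\Gamma\Rightarrow\Delta$, the usual G3 logical rules for $\wedge,\vee,\to,\neg$, and the modal rule
$$\frac{\Gamma^x\Rightarrow A}{\Gamma\Rightarrow\Box_xA,\Delta}\ (\Box)\qquad\text{where the conclusion is critical.}$$
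In this section $\vdash$ denotes derivability in this calculus.

A residual may be longer than the original formula, so we need a measure other than length. As usual, antecedent formulas are negative, succedent formulas are positive, and polarity is reversed under $\neg$ and on the left of $\to$. The *rank* of a sequent counts its occurrences of variables, $\bot$, connectives and boxes, except for negative occurrences of $\Box_o$ with $o\in O$. Every formula contributes at least $1$. Inspection of the productions gives the following fact.

**(R)** In an antecedent, the $x$-residual of a formula contributes no more to the rank than the formula itself. Equality holds only if $x\in O$ and the formula begins with $\Box_x$, or if $x\in I$ and it begins with $\Box_a$ or $\Box_b$.

**Proposition 3.2.** *Each premise of a rule has smaller rank than its conclusion. Thus every backward proof search terminates, and derivability is in PSPACE.*

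*Proof.* Read backwards, a logical rule preserves polarities and removes a connective. The rule $(\Box)$ removes a positive box, and (R) applies to its antecedent.

Starting from a sequent of length $\ell$, a branch therefore has at most $\ell$ steps, and its sequents have at most $\ell$ formulas. A step lengthens each formula by at most a constant. So all sequents have length $O(\ell^2)$, and depth-first search uses polynomial space. ∎

**Theorem 3.3 (Equipollence).** *The following are equivalent:*

1. *$\vdash\Gamma\Rightarrow\Delta$;*
2. *$\mathbf K_P\vdash\bigwedge\Gamma\to\bigvee\Delta$;*
3. *$\bigwedge\Gamma\to\bigvee\Delta$ is true throughout every finite $P$-model.*

*Proof.* If $C$ is the $x$-residual of $B$, then $\mathbf K_P\vdash B\to\Box_xC$. This justifies $(\Box)$, so (1) implies (2). By soundness, (2) implies (3).

Suppose that (1) fails. Apply logical rules backwards, always keeping an underivable premise, until a critical sequent $\Gamma'\Rightarrow\Delta'$ is reached. Create a world $m$, and let $\mathrm{Ant}(m)$ and $\mathrm{Suc}(m)$ collect the antecedent and succedent formulas on this branch. Their atomic and boxed members persist to $\Gamma'\Rightarrow\Delta'$. For each $\Box_xA\in\Delta'$, repeat the construction with the underivable sequent $(\Gamma')^x\Rightarrow A$ to obtain an *$x$-child* of $m$. By Proposition 3.2, this produces finitely many worlds.

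For $x\notin\{a,b\}$, let $R_x$ be the $x$-child relation. For $y\in\{a,b\}$, let $mR_ym'$ mean that $B\in\mathrm{Ant}(m')$ whenever $\Box_yB\in\mathrm{Ant}(m)$. For every agent $x$, each $x$-child is then an $R_x$-successor, and
$$mR_xm'\ \text{ and }\ \Box_xB\in\mathrm{Ant}(m)\quad\text{imply}\quad B\in\mathrm{Ant}(m').\tag{3.1}$$

Let $y\rightsquigarrow xv$ be a production, let $mR_xm_1R_vm'$, and let $\Box_yB\in\mathrm{Ant}(m)$. Since $x\notin\{a,b\}$, the world $m_1$ is an $x$-child of $m$. So $\Box_vB\in\mathrm{Ant}(m_1)$, and $B\in\mathrm{Ant}(m')$ by (3.1). This shows $R_{xv}\subseteq R_y$.

Make $p$ true at $m$ exactly when $p\in\mathrm{Ant}(m)$. By induction on formulas, the members of $\mathrm{Ant}(m)$ are true at $m$ and those of $\mathrm{Suc}(m)$ are false. The atomic case uses that $\Gamma'\Rightarrow\Delta'$ is not initial. The modal cases use (3.1) and the children. Hence (3) fails. ∎

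**Corollary 3.4.** *Weakening, contraction and cut are admissible, and the logical rules are invertible. The logic $\mathbf K_P$ has the finite model property and is PSPACE-complete.*

*Proof.* Only hardness remains. On formulas whose only box is $\Box_c$, the calculus is that of $\mathbf K$, which is PSPACE-hard [12]. ∎

### 3.2. Main theorem of $\mathsf G(\mathbf K_P)$

**Definition 3.5.** A formula $E$ is a *$p$-interpolant* of $(\Gamma;\Delta)$ if:

- (i) $\mathsf V(E)\subseteq\mathsf V(\Gamma,\Delta)\setminus\{p\}$;
- (ii) $\vdash\Gamma\Rightarrow E,\Delta$;
- (iii) for all $p$-free $\Pi,\Lambda$, if $\vdash\Pi,\Gamma\Rightarrow\Delta,\Lambda$, then $\vdash\Pi,E\Rightarrow\Lambda$.

These are the conditions that [17] imposes on $\mathcal A_p(\Gamma;\Delta)$, restated for its negation. A $p$-interpolant of $(A;\emptyset)$ is a post-interpolant of $(A,p)$. By invertibility, it suffices to check (iii) when $\Pi\Rightarrow\Lambda$ is critical.

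We first show that, under boxes from $O$, an interpolant also works in some contexts containing $p$. Two words are *incomparable* if neither is a prefix of the other. For $s\in O^*$, call a formula *$s$-safe* if it is $p$-free, or has modal depth less than $|s|$, or has the form $\Box_tB$ with $t\in O^*$ incomparable with $s$.

**Lemma 3.6.** *Let $E$ be a $p$-interpolant of $(\Phi;\emptyset)$, let $s\in O^*$, and let all members of $\Pi,\Lambda$ be $s$-safe. If $\vdash\Pi,\Box_s\Phi\Rightarrow\Lambda$, then $\vdash\Pi,\Box_sE\Rightarrow\Lambda$.*

*Proof.* We use induction on $|s|$. An $\varepsilon$-safe formula is $p$-free, so the base case is (iii).

Let $s=os'$. Backward applications of logical rules preserve $s$-safety, so we may assume that $\Pi\Rightarrow\Lambda$ is critical. If the given sequent is initial, then so is $\Pi\Rightarrow\Lambda$. If it is derived by $(\Box)$ for an agent $x\ne o$, then $(\Box_s\Phi)^x$ is empty and $\vdash\Pi\Rightarrow\Lambda$. In both cases we finish by weakening.

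Otherwise $\vdash\Pi^o,\Box_{s'}\Phi\Rightarrow A$ for some $\Box_oA\in\Lambda$. No right-hand side of a production begins with $o$, so $\Pi^o=\{B\mid\Box_oB\in\Pi\}$. Whenever $\Box_oB$ is $s$-safe, $B$ is $s'$-safe. The induction hypothesis gives $\vdash\Pi^o,\Box_{s'}E\Rightarrow A$, and we apply $(\Box)$. ∎

**Definition 3.7.** Let $P$ be finitary. The formula $\mathcal E_p(\Gamma;\Delta)$ is given by the first applicable line of the table. We abbreviate $\mathcal E_p(\Gamma;\emptyset)$ to $\mathcal E_p(\Gamma)$.

| | Form of $\Gamma\Rightarrow\Delta$ | $\mathcal E_p(\Gamma;\Delta)$ |
|---|---|---|
| 1 | initial | $\bot$ |
| 2 | $\Gamma=\Delta=\emptyset$ | $\top$ |
| 3 | not critical | $\bigvee_j\mathcal E_p(\Gamma_j;\Delta_j)$ |
| 4 | $\Gamma=\Box_a\Phi,\Box_b\Psi$ and $\Delta=\emptyset$ | $\mathsf Y$ |
| 5 | any other | $\mathsf X$ |

In line 3, the $\Gamma_j\Rightarrow\Delta_j$ are the premises of a logical rule with this conclusion, chosen in a fixed effective way. In line 4, one of $\Phi,\Psi$ may be empty. With $q$ ranging over the variables other than $p$,
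$$\mathsf X=\bigwedge_{q\in\Gamma}q\ \wedge\bigwedge_{q\in\Delta}\neg q\ \wedge\bigwedge_{x\in\mathsf{Agt}}\Box_x\mathcal E_p(\Gamma^x)\ \wedge\bigwedge_{\Box_xA\in\Delta}\Diamond_x\mathcal E_p(\Gamma^x;A).$$
With $k$ the greatest modal depth of a member of $\Phi,\Psi$,
$$\mathsf Y=\Box_a\mathcal E_p(\Phi)\wedge\Box_b\mathcal E_p(\Psi)\wedge\bigwedge_{w\in S_k}\Box_{\bar wc}\,\mathcal E_p(\Box_{g(w)}\Phi,\Box_{\alpha h(w)}\Psi).$$

The recursion descends in the lexicographic order on (rank, length). The calls in lines 3 and 4 lower the rank, as do the calls under $\Diamond_x$ in line 5. By (R), the call $\mathcal E_p(\Gamma^x)$ in line 5 does not raise it. If this call preserves the rank, then $\Delta$ is empty and every member of $\Gamma$ has an $x$-residual with the same contribution. Since lines 2 and 4 do not apply, (R) forces $x\in O$, and the length decreases.

Thus $\mathcal E_p$ is well defined and computable from $S_P$. Apart from line 4, it is the recursion of Bílková [2] and Su [17]. Without line 4, that recursion would continue forever along the agents in $I$, even though proof search terminates.

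*Example.* Let $I=\{i\}$, $O=\{o\}$, $g(i)=oo$, $h(i)=o$ and $\alpha=ooo$. Then $S_k=\{i^j: |j-3|\le k\}$. The formula $\mathcal E_p(\Box_ap,\Box_b(p\to q))$ is equivalent to $\Box_i^3\Box_c\Box_o^6q$.

**Theorem 3.8.** *If $P$ is finitary, then $\mathcal E_p(\Gamma;\Delta)$ is a $p$-interpolant of $(\Gamma;\Delta)$.*

*Proof.* We use induction along the recursion. Condition (i) is clear, and lines 1 and 2 are immediate. In line 3, condition (ii) follows by applying the chosen rule, and (iii) follows by inverting it.

*Line 5.* For (ii), we treat the conjuncts of $\mathsf X$ separately. The literals are immediate. From $\vdash\Gamma^x\Rightarrow\mathcal E_p(\Gamma^x)$, the rule $(\Box)$ gives $\vdash\Gamma\Rightarrow\Box_x\mathcal E_p(\Gamma^x),\Delta$. For $\Box_xA\in\Delta$, the induction hypothesis gives $\vdash\Gamma^x,\neg\mathcal E_p(\Gamma^x;A)\Rightarrow A$. Then $(\Box)$ and $(R\neg)$ give $\vdash\Gamma\Rightarrow\Diamond_x\mathcal E_p(\Gamma^x;A),\Delta$.

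For (iii), let $\Pi,\Gamma\Rightarrow\Delta,\Lambda$ be critical and derivable. Suppose first that it is initial. Since $\Gamma\Rightarrow\Delta$ is not initial, either $\Pi\Rightarrow\Lambda$ is initial, or some $q\neq p$ lies in $\Gamma\cap\Lambda$ or in $\Pi\cap\Delta$. In the last two cases we use the conjunct $q$ or $\neg q$, respectively.

Otherwise $\vdash\Pi^x,\Gamma^x\Rightarrow A$ for some $\Box_xA$ in the succedent.

- If $\Box_xA\in\Lambda$, the induction hypothesis gives $\vdash\Pi^x,\mathcal E_p(\Gamma^x)\Rightarrow A$. Hence $\vdash\Pi,\Box_x\mathcal E_p(\Gamma^x)\Rightarrow\Lambda$.
- If $\Box_xA\in\Delta$, it gives $\vdash\Pi^x\Rightarrow\neg\mathcal E_p(\Gamma^x;A)$. Hence $\vdash\Pi,\Diamond_x\mathcal E_p(\Gamma^x;A)\Rightarrow\Lambda$.

In every case $\vdash\Pi,\mathsf X\Rightarrow\Lambda$.

*Line 4.* Put
$$E=\mathcal E_p(\Phi),\qquad F=\mathcal E_p(\Psi),\qquad D_w=\mathcal E_p(\Box_{g(w)}\Phi,\Box_{\alpha h(w)}\Psi).$$
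These are $p$-interpolants by the induction hypothesis. Condition (ii) follows from (2.1), normality and Theorem 3.3.

For (iii), define for each $w\in I^*$ the finite multisets
$$\Gamma_w=\Box_a\Box_{g(w)}\Phi,\ \Box_b\Box_{h(w)}\Psi,$$
$$\Theta_w=\Box_a\Box_{g(w)}E,\ \Box_b\Box_{h(w)}F,\ \{\Box_{\bar vc}D_{vw}\mid v\in I^*,\ vw\in S_k\}.$$
Since $\Gamma_\varepsilon=\Gamma$ and $\bigwedge\Theta_\varepsilon=\mathsf Y$, it suffices to prove the following.

**Claim.** For all $w\in I^*$ and all $p$-free $\Pi,\Lambda$, if $\vdash\Pi,\Gamma_w\Rightarrow\Lambda$, then $\vdash\Pi,\Theta_w\Rightarrow\Lambda$.

We use a subsidiary induction on the rank of $\Pi\Rightarrow\Lambda$. If this sequent is not critical, invert a logical rule, apply the subsidiary hypothesis, and reapply the rule. If it is initial, the claim is immediate.

In the remaining case, $\vdash\Pi^x,\Gamma_w^x\Rightarrow A$ for some $\Box_xA\in\Lambda$. By $(\Box)$, it is enough to derive $\Pi^x,\Theta_w^x\Rightarrow A$.

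1. Let $x\in O$. Then $\Gamma_w^x$ is empty, and we use weakening.
2. Let $x=i\in I$. Then $\Gamma_w^i=\Gamma_{iw}$. The formula $\Box_{\bar vc}D_{vw}$ has an $i$-residual exactly when $v=v'i$ for some $v'$, and this residual is $\Box_{\overline{v'}c}D_{v'iw}$. Hence $\Theta_w^i=\Theta_{iw}$. Since $\Pi^i\Rightarrow A$ has smaller rank than $\Pi\Rightarrow\Lambda$, the subsidiary hypothesis applies.
3. Let $x=a$. Then $\Gamma_w^a=\Box_{g(w)}\Phi$ and $\Box_{g(w)}E\in\Theta_w^a$, so Lemma 3.6 applies. The case $x=b$ is the same with $h,\Psi,F$.
4. Let $x=c$, and put $s=g(w)$ and $t=\alpha h(w)$. Then $\Gamma_w^c=\Box_s\Phi,\Box_t\Psi$. If $w\in S_k$, then $D_w\in\Theta_w^c$, and we use (iii) for $D_w$.

   If $w\notin S_k$, then $s,t$ are incomparable or their lengths differ by more than $k$. By symmetry, assume that they are incomparable or that $|s|+k<|t|$. All members of $\Box_s\Phi$ are then $t$-safe, so Lemma 3.6 gives
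   $$\vdash\Pi^c,\Box_s\Phi,\Box_tF\Rightarrow A.$$
   Everything here outside $\Box_s\Phi$ is $p$-free. A second application gives $\vdash\Pi^c,\Box_sE,\Box_tF\Rightarrow A$. Both $\Box_sE$ and $\Box_tF$ belong to $\Theta_w^c$. ∎

Next we show that every method of finding interpolants must compute $S_P$. For $s,t\in O^*$ and $w\in I^*$, put
$$A_{s,t}=\Box_a\Box_sp\wedge\Box_b\Box_t(p\to q),\qquad B_{w,s}=\Box_{\bar wc}\Box_{g(w)s}\,q.$$

**Lemma 3.9.** *Let $P$ be any Post system, and suppose that $g(w)s=\alpha h(w)t$. Then $\mathbf K_P\vdash A_{s,t}\to B_{w,s}$. If $C$ is $p$-free and $\mathbf K_P$ proves $A_{s,t}\to C$ and $C\to B_{w,s}$, then $\mathsf{md}(C)>|w|$.*

*Proof.* The first assertion follows from (2.1). For the second, write $\bar w=i_1\cdots i_\ell$. We define two models. Both contain worlds $0,\dots,\ell$, with an $i_j$-edge from $j-1$ to $j$.

- The model $M$ has one further world $*$, with a loop for every agent. Each $j$ has an $a$-edge and a $b$-edge to $*$, and $\ell$ has a $c$-edge to $*$. All variables are false everywhere.
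- The model $N$ has two further worlds $*_a$ and $*_b$, each with a loop for every agent. Each $j$ has an $a$-edge to $*_a$ and a $b$-edge to $*_b$. The variable $p$ is true only at $*_a$, and all other variables are false everywhere.

There are no other edges. In $M$, every path labelled by the right-hand side of a production ends at $*$. In $N$, such a path from $j$, for a production of $y\in\{a,b\}$, must begin with $iy$ for some $i\in I$, and so ends at $*_y$. Hence both are $P$-models.

The worlds $*$, $*_a$ and $*_b$ satisfy the same $p$-free formulas. By induction on $\ell-j$, the world $j$ satisfies the same $p$-free formulas of depth at most $\ell-j$ in both models. Now $N,0\models A_{s,t}$, so $N,0\models C$. Also $M,0\not\models B_{w,s}$, so $M,0\not\models C$. Therefore $\mathsf{md}(C)>\ell$. ∎

**Corollary 3.10.** *$\mathbf K_P$ has UIP if and only if $P$ is finitary. In that case its interpolation degree is the degree of $S_P$.*

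*Proof.* If $P$ is finitary, Theorem 3.8 gives an interpolation function computable from $S_P$.

Conversely, let $f$ be an interpolation function. Every $w\in S_k$ satisfies $g(w)s=\alpha h(w)t$ for some $s,t$ of length at most $k$. By Lemma 3.9,
$$|w|<\max\{\mathsf{md}(f(A_{s,t},p)) : s,t\in O^*,\ |s|,|t|\le k\}.$$
So $S_k$ is finite, and we can list it from $f$ by testing all words below this bound. ∎

### 3.3. Degrees of uniform interpolation

For $Z\subseteq\mathbb N^2$, write $Z_m=\{m'\mid(m,m')\in Z\}$. To compute a finite set will always mean to compute its complete list.

**Lemma 3.11.** *From an index of an r.e. relation $Z$ one can compute a Post system $P$ which is finitary if and only if every $Z_m$ is finite. In that case $S_P$ is Turing equivalent to $m\mapsto Z_m$.*

*Proof.* We use a nondeterministic one-tape Turing machine which can add and delete cells at the right end of its tape. As usual, a configuration is a word with end markers and exactly one state symbol. The moves are given by finitely many rewriting rules $(\lambda,\mu)$, where $\lambda$ and $\mu$ each contain exactly one state symbol. From a fixed configuration $\gamma_0$, the machine works in three phases.

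1. It guesses a pair $(m,m')$ by writing $1^m01^{m'}$ on new cells. Each pair is guessed in exactly one way. From then on the machine is deterministic and preserves the block $1^m$.
2. It simulates a semi-decision procedure for $(m,m')\in Z$, adding a cell after each simulated step.
3. If the procedure accepts, it deletes everything except $1^m$. It then halts in a configuration $\omega_m$ which consists of $1^m$, the end markers and a final state.

Cells are deleted only in phase 3. A *run* is a finite sequence of successive configurations starting at $\gamma_0$. Let $T_k$ be the set of runs whose last configuration has length at most $k$.

In phases 1 and 2 the machine cannot continue forever without adding cells, so no configuration repeats there. Hence a member of $T_k$ which has not entered phase 3 is no longer than the number of configurations of length at most $k$. Any other member of $T_k$ is an initial segment of the unique halting run for some $(m,m')\in Z$ with $m\le k$. Thus, if $Z_0,\dots,Z_k$ are finite, then $T_k$ is finite and computable from them.

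Conversely, the elements of $Z_m$ correspond to the runs ending in $\omega_m$. So if $T_{|\omega_m|}$ is finite, then $Z_m$ is finite and computable from it.

We now apply the standard encoding of machines by correspondence problems [8]. Let $O$ consist of the symbols of configurations and a new symbol $\#$, and let $\alpha=\gamma_0\#$. For each non-state symbol $o\in O$, take an index $i_o$ with $g(i_o)=h(i_o)=o$. For each rule $(\lambda,\mu)$, take an index with $g$-image $\lambda$ and $h$-image $\mu$.

Split $w\in I^*$ at all occurrences of $i_\#$, as $w=w_1i_\#\cdots w_ji_\#w'$, and put $\gamma_l=h(w_l)$ for $1\le l\le j$. Then
$$g(w)=g(w_1)\#\cdots g(w_j)\#\,g(w'),\qquad \alpha h(w)=\gamma_0\#\gamma_1\#\cdots\gamma_j\#\,h(w').$$
The second word has one more $\#$ than the first. So the words are comparable exactly when $g(w_l)=\gamma_{l-1}$ for all $l$ and $g(w')$ is a prefix of $\gamma_j$.

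In that case, counting state symbols shows that each $w_l$ contains exactly one rule index and that $w'$ contains at most one. So $\gamma_0,\dots,\gamma_j$ is a run. Moreover,
$$|\alpha h(w)|-|g(w)|=|\gamma_j|+1+|h(w')|-|g(w')|,$$
which differs from $|\gamma_j|$ by at most a constant $\kappa$ depending only on the rules.

Every run arises from some $w$ with $w'=\varepsilon$. Since $g$ erases no letter, each run arises from only finitely many $w$, and these can be listed. Therefore, if $T_{k+\kappa}$ is finite, then $S_k$ is finite and computable from it. If $S_{k+1}$ is finite, then $T_k$ is finite and computable from it. ∎

**Corollary 3.12.**

1. *For every r.e. set $W$ there is a finitary $P$ such that $S_P$ is Turing equivalent to $W$.*
2. *The set of Post systems $P$ such that $\mathbf K_P$ has UIP is $\Pi^0_3$-complete.*

*Proof.* For (1), take $Z=W\times\{0\}$.

For (2), Corollary 3.10 expresses UIP as $\forall k\,\exists\ell\,\forall w\,(w\in S_k\to|w|<\ell)$, which is $\Pi^0_3$. Finiteness of an r.e. set is $\Sigma^0_2$-complete [16]. Hence every $\Pi^0_3$ statement can be put effectively in the form "all $Z_m$ are finite", with $Z$ r.e. Now apply Lemma 3.11. ∎

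Together with Propositions 2.2 and 3.2 and Corollaries 3.4 and 3.10, this proves Theorem 1.1 for $\mathbf K$.

## 4. UIP in extensions of $\mathbf{KD_n}$ and $\mathbf{KT_n}$

If we simply add seriality to $\mathbf K_P$, every path is present in every model, and our decision procedure no longer applies. We instead obtain seriality from a common sink. We also split each world into two layers, which will let us pass to reflexive relations. The use of layers and a sink is borrowed from Thomason's simulation of several modalities by one, as developed by Kracht and Wolter [11].

### 4.1. Properties of the translation

Add two agents $u,d$ to $\mathsf{Agt}$, and let $z$ be the word $uu$. The letter $x$ continues to range over the original agents. For words, $v\le v'$ means $R_v\subseteq R_{v'}$, and $v\equiv v'$ means $R_v=R_{v'}$.

**Definition 4.1.** A model is *layered* if $R_u$ and $R_d$ are total functions and:

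- (L1) $udu\equiv u$, $\ dud\equiv d$ and $dd\equiv z$;
- (L2) $yz\equiv zy\equiv z$ for every agent $y$, including $u$ and $d$;
- (L3) $x\equiv ud\,x\,du$ and $z\le x$;
- (L4) $x_1d\cdots x_jd\le yd$ for each production $y\rightsquigarrow x_1\cdots x_j$.

The logic $\mathbf{KD}_P$ has the axioms $\Diamond_up\leftrightarrow\Box_up$ and $\Diamond_dp\leftrightarrow\Box_dp$, and the axiom $\Box_{v'}p\to\Box_vp$ for each inclusion $v\le v'$ required above.

These finitely many axioms are equivalent to Sahlqvist formulas. So $\mathbf{KD}_P$ is sound and complete for point-generated layered models [3]. All relations in these models are serial.

We write $m\cdot v$ for the image of a world $m$ under $v\in\{u,d\}^*$. In a point-generated layered model, (L2) shows that $m\cdot z$ is the same world $\infty$ for all $m$. It also shows that $\infty$ is its own only successor for each agent.

For a Boolean valuation $\sigma$, let $\sigma(A)\in\{\top,\bot\}$ be the value of $A$ with its boxes erased. If $\sigma$ is the valuation at $\infty$, this is the truth value of $A$ at $\infty$.

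Take two variables $p^0,p^1$ for each variable $p$. We define formulas $A^0_\sigma$ and $A^1_\sigma$ in the language of $\mathbf K_P$. Both translations commute with the Boolean connectives.

| $A$ | $A^0_\sigma$ | $A^1_\sigma$ |
|---|---|---|
| $p$ | $p^0$ | $p^1$ |
| $\Box_uB$ | $B^1_\sigma$ | $\sigma(B)$ |
| $\Box_dB$ | $\sigma(B)$ | $B^0_\sigma$ |
| $\Box_xB$ | $\sigma(B)\wedge\Box_xB^1_\sigma$ | $\sigma(B)$ |

In the other direction, $B^\circ$ is obtained from $B$ by replacing $p^0$ with $p$, $p^1$ with $\Box_up$, and $\Box_x$ with $\Box_x\Box_d$.

Let $N$ be a point-generated layered model. The model $N^\circ$ consists of the worlds $m$ with $m\cdot ud=m$, and interprets the agent $x$ by $R_{xd}$. The variables $p^0$ and $p^1$ take at $m$ the values that $p$ has in $N$ at $m$ and at $m\cdot u$. By (L1), $N^\circ$ contains every world of the form $m\cdot d$. By (L4), it is a $P$-model.

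**Lemma 4.2.** *Let $\sigma$ be the valuation of $N$ at $\infty$, and let $m$ be a world of $N^\circ$. Then:*

1. *$N^\circ,m\models B$ if and only if $N,m\models B^\circ$;*
2. *$N^\circ,m\models A^0_\sigma$ if and only if $N,m\models A$;*
3. *$N^\circ,m\models A^1_\sigma$ if and only if $N,m\cdot u\models A$.*

*Proof.* Item 1 is immediate by induction. We prove items 2 and 3 by simultaneous induction. The cases of $\Box_u$ and $\Box_d$ use $m\cdot ud=m$, $\ m\cdot uu=\infty$ and $m\cdot d=m\cdot udd=\infty$.

For $\Box_x$, conditions (L1) and (L3) show that every $x$-successor is fixed by $du$. So the $x$-successors of $m$ are exactly the worlds $m'\cdot u$ with $mR_{xd}m'$, and they include $\infty$. Since $m\cdot uud=\infty$, condition (L3) also shows that $\infty$ is the only $x$-successor of $m\cdot u$. ∎

We identify a valuation of a finite set $Q$ of variables with the conjunction of literals that describes it. A *cell over $Q$* is a formula
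$$[\rho,\sigma,B,C]=\rho\wedge\Box_z\sigma\wedge\Box_{ud}B\wedge\Box_dC,$$
where $\rho,\sigma$ are valuations of $Q$ and $\mathsf V(B,C)\subseteq Q$.

For each agent $y\ne d$ we have $y\equiv udy$. Also, $\Box_{ud}$ and $\Box_d$ commute with the Boolean connectives. Hence every formula over $Q$ is effectively equivalent in $\mathbf{KD}_P$ to a disjunction of cells over $Q$.

**Lemma 4.3.** *The cell $[\rho,\sigma,B,C]$ is satisfiable in a layered model if and only if each of $B^0_\sigma$ and $C^0_\sigma$ is satisfiable in a $P$-model. The layered model can then be taken finite.*

*Proof.* If the cell holds at $m$, apply Lemma 4.2 at $m\cdot ud$ and at $m\cdot d$.

Conversely, Theorem 3.3 and disjoint union give a finite $P$-model $M$ with $M,m_0\models B^0_\sigma$ and $M,m_1\models C^0_\sigma$. Take the worlds $(m,0)$ and $(m,1)$ for $m\in M$, together with new worlds $r$ and $\infty$. Put
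$$(m,0)\cdot u=(m,1),\qquad(m,1)\cdot d=(m,0),\qquad r\cdot u=(m_0,1),\qquad r\cdot d=(m_1,0),$$
and let all other values of $u$ and $d$ be $\infty$.

The $x$-successors of $(m,0)$ are $\infty$ and the worlds $(m',1)$ with $mR_xm'$. The world $r$ has the same $x$-successors as $(m_0,0)$. Every other world has $\infty$ as its only $x$-successor.

Conditions (L1)–(L3) follow directly. For (L4), consider a path labelled $x_1d\cdots x_jd$. If it ends at $\infty$, its endpoints are related by $R_{yd}$. Otherwise it starts at $r$ or at some $(m,0)$, and traces a path labelled $x_1\cdots x_j$ in $M$ from $m_0$ or $m$, respectively. Then we use that $M$ is a $P$-model.

Give $p$ at $(m,e)$ the value of $p^e$ at $m$, and use the valuations $\rho$ at $r$ and $\sigma$ at $\infty$. By induction, a formula $A$ over $Q$ holds at $(m,e)$ exactly when $M,m\models A^e_\sigma$. So the cell holds at $r$. ∎

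It follows that $\mathbf{KD}_P$ is decidable and has the finite model property. Taking $B=C=\neg A$, we also obtain, for every $\sigma$,
$$\mathbf{KD}_P\vdash A\quad\text{implies}\quad\mathbf K_P\vdash A^0_\sigma.\tag{4.1}$$

### 4.2. Main theorem of $\mathbf{KD}_P$ and $\mathbf{KT}_P$

**Theorem 4.4.** *$\mathbf{KD}_P$ has UIP if and only if $P$ is finitary. In that case its interpolation degree is the degree of $S_P$.*

*Proof.* Let $P$ be finitary. Post-interpolants commute with disjunction, so it suffices to treat a cell $A=[\rho,\sigma,B,C]$ over a set $Q$ containing $p$. Using $S_P$, eliminate $p^0$ and $p^1$ from $B^0_\sigma$ and from $C^0_\sigma$ in $\mathbf K_P$. Call the results $E_B$ and $E_C$, and put
$$E=[\rho^-,\sigma^-,E_B^\circ,E_C^\circ],$$
where $\rho^-,\sigma^-$ are the restrictions to $Q\setminus\{p\}$. The variable condition holds, and $\mathbf{KD}_P\vdash A\to E$ by Lemma 4.2.

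It remains to show that, for $p$-free $G$, if $E\wedge G$ is satisfiable then so is $A\wedge G$. We may assume that $G=[\rho',\sigma',B',C']$ is a cell over a set which includes $Q\setminus\{p\}$ and omits $p$. Satisfiability forces $\rho',\sigma'$ to extend $\rho^-,\sigma^-$. Hence $\rho''=\rho\cup\rho'$ and $\sigma''=\sigma\cup\sigma'$ are valuations.

By Lemma 4.2, $E_B\wedge(B')^0_{\sigma'}$ is satisfiable in a $P$-model. Its second conjunct contains neither $p^0$ nor $p^1$. By the choice of $E_B$, the formula
$$B^0_\sigma\wedge(B')^0_{\sigma'}=(B\wedge B')^0_{\sigma''}$$
is therefore satisfiable. The same holds for $(C\wedge C')^0_{\sigma''}$. By Lemma 4.3, the cell $[\rho'',\sigma'',B\wedge B',C\wedge C']$ is satisfiable, and it implies $A\wedge G$.

Conversely, let $f$ be an interpolation function for $\mathbf{KD}_P$. Write the formulas of Lemma 3.9 in the variables $p^0,q^0$, and put $E=f(\Box_{ud}A_{s,t}^\circ,p)$. If $g(w)s=\alpha h(w)t$, then Lemmas 3.9 and 4.2 show that $\mathbf{KD}_P$ proves $\Box_{ud}A_{s,t}^\circ\to\Box_{ud}B_{w,s}^\circ$. Hence it proves
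$$\Box_{ud}A_{s,t}^\circ\to E\qquad\text{and}\qquad E\to\Box_{ud}B_{w,s}^\circ.$$

Apply (4.1) with the valuation $\sigma$ that makes all variables true. Since $\sigma$ satisfies $p$, $p\to q$ and $q$, the two outer formulas translate to $A_{s,t}$ and $B_{w,s}$, up to conjuncts $\top$. The formula $E^0_\sigma$ is $p^0$-free, so Lemma 3.9 gives
$$\mathsf{md}(E)\ge\mathsf{md}(E^0_\sigma)>|w|.$$
As in Corollary 3.10, $P$ is finitary and $f$ computes $S_P$. ∎

Let $\tau$ be the translation that fixes variables, commutes with the Boolean connectives, and satisfies $\tau(\Box_yA)=\tau A\wedge\Box_y\tau A$ for every agent $y$. Define
$$\mathbf{KT}_P=\{A\mid\mathbf{KD}_P\vdash\tau A\}.$$
This is the logic of the reflexive closures of finite layered frames. So it is normal and decidable, has the finite model property, and contains $\Box_yp\to p$ for every $y$.

**Theorem 4.5.** *$\mathbf{KT}_P$ is finitely axiomatizable. It has UIP if and only if $P$ is finitary, and its interpolation degree is then the degree of $S_P$.*

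*Proof.* The original boxes can be recovered from the reflexive ones. Put
$$[y]A=\Box_yA\vee(\neg A\wedge\Diamond_yA)\quad(y\in\{u,d\}),\qquad[x]A=[u][d]\Box_x[d][u]A.$$
Let $\pi$ replace each box $\Box_y$ by $[y]$.

For $y\in\{u,d\}$, the formula $\tau([y]p)$ is equivalent to $(p\wedge\Box_yp)\vee(\neg p\wedge\Diamond_yp)$. In $\mathbf{KD}_P$ this is equivalent to $\Box_yp$, because $R_y$ is a total function. Hence $\tau([x]p)$ is equivalent to $\Box_{uddu}p\wedge\Box_{udxdu}p$. As $uddu\equiv z\le x\equiv udxdu$, this is equivalent to $\Box_xp$. Therefore
$$\mathbf{KD}_P\vdash\tau\pi A\leftrightarrow A,\qquad\text{and consequently}\qquad\mathbf{KT}_P\vdash\pi\tau A\leftrightarrow A.$$

Thus $\tau$ and $\pi$ preserve theorems and are mutually inverse up to equivalence. They are computable, preserve the set of variables, and commute with implication. So they carry post-interpolants to post-interpolants, and Theorem 4.4 transfers.

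For finite axiomatizability, let $\mathbf L$ be the normal logic generated by the $\pi$-images of the axioms of $\mathbf{KD}_P$ and, for each agent $y$, by
$$[y]\top,\qquad[y](p\wedge q)\leftrightarrow([y]p\wedge[y]q),\qquad\Box_yp\leftrightarrow\pi\tau(\Box_yp).$$
Then $\mathbf L\subseteq\mathbf{KT}_P$. By the first two displayed axioms and replacement of equivalents, $\{A\mid\mathbf L\vdash\pi A\}$ is a normal logic, so it contains $\mathbf{KD}_P$. By the third axiom and induction, $\mathbf L\vdash A\leftrightarrow\pi\tau A$. If $A\in\mathbf{KT}_P$, then $\mathbf L\vdash\pi\tau A$, and hence $\mathbf L\vdash A$. ∎

With Proposition 2.2 and Corollary 3.12(1), these two theorems complete the proof of Theorem 1.1. They also show that Corollary 3.12(2) holds for $\mathbf{KD}_P$ and $\mathbf{KT}_P$.

## 5. Conclusion and Future Direction

Among decidable, finitely axiomatizable extensions of $\mathbf{K_n}$, $\mathbf{KD_n}$ and $\mathbf{KT_n}$, with $n$ varying, having an algorithm for uniform interpolants is strictly stronger than having UIP. The possible interpolation degrees are exactly the r.e. degrees. Over $\mathbf{K_n}$, the separation persists in the presence of a terminating cut-free calculus and a PSPACE decision procedure.

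We have not given terminating calculi for the serial and reflexive examples, and it would be interesting to find them. Our construction also relies on interaction between agents. It leaves open whether a decidable, finitely axiomatizable extension of single-agent $\mathbf{K4}$ can have UIP without computable uniform interpolants.
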